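# Learning Subsequential Transducers on Regular Domains: The Success of OSTIA Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transducer for an interpretation task is trained on meaningful inputs only, so the function to be learnt is normally partial. The state-merging algorithm *OSTIA* of Oncina, García and Vidal identifies every total subsequential function in the limit, and is known to fail on some partial ones. We ask whether one can tell on which it fails. One cannot, even for the one-state transduction that writes a mark for each input letter. Given a regular language $D$ over two letters, it is undecidable whether OSTIA identifies the restriction of this transduction to $D$. It is also undecidable whether *any* training set leads OSTIA to a correct transducer. When OSTIA does succeed, neither the number of examples it needs nor the size of its result is bounded by a computable function of the size of an automaton for $D$. With one input letter, or with finitely many possible outputs, it always succeeds. The proof shows that the two operations of the algorithm, advancing outputs and merging states, can execute arbitrary counter programs.

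## I. INTRODUCTION

A classifier chooses among finitely many labels, whereas an interpretation system must produce a structured description of its input. Oncina, García and Vidal (1993) [1] modelled the second kind of task by subsequential transducers, and gave an algorithm, OSTIA, that learns them from input-output pairs. It arranges the pairs in a tree, moves the outputs as near to the root as possible, and merges states whenever the data allow. For a *total* target its behavior is well understood. A number of suitable pairs that is polynomial in the number of states forces it to return the canonical transducer, so the target is identified in the limit in the sense of Gold [2].

The tasks that motivate the algorithm are seldom total. Most strings of Roman digits are not numerals, and most strings of letters do not name a number. For this reason [1] asks only that the learnt transducer be right on the domain of the target. Its experiments use such partial targets, and its conclusion leaves open how an adequate training set should be chosen.

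Theorem 3 of [1] asserts convergence for partial targets too. Oncina and Varó (1996) [3] pointed out that convergence is in fact not guaranteed, and extended the algorithm to use negative examples or an automaton for the domain (see also [4]). A similar failure was found by Bohn and Löding (2021) [5] for a related learner of $\omega$-automata. These results show that greedy learning can diverge, but they do not determine when it does. The hardness results of Gold (1978) [6] and of Pitt and Warmuth (1993) [7] concern the different, and decidable, problem of finding a small machine for a finite sample. More recently, Papazov and Flammarion (2025) [8] proved that no learner of Mealy machines has polynomial characteristic samples if the inputs come from an arbitrary restricted source. Their bound applies to all learners, but the description of the source is not counted in the size of the problem.

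Here we ask a question that does not seem to have been raised. *Given the target transducer, domain included, can one tell whether OSTIA will learn it?* Every object involved is finite-state, and the learner runs in polynomial time. One would therefore expect a structural test, along with some bound on the data needed when the test is passed.

We show that neither exists. The target can be the simplest of transductions, that of counting the letters of the input, so that only its regular domain varies. From any counter program we build a domain on which OSTIA executes the program. If the program runs through infinitely many configurations, OSTIA returns a wrong transducer on *every* training set. If it runs through only $N$, OSTIA identifies the target, but needs at least $N$ examples however they are chosen. In particular, no algorithm can be guaranteed to supply an adequate training set or to report that there is none.

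Section III describes the behavior of OSTIA in the limit for any partial target. Section IV builds the domains, and Section V proves the results.

## II. BACKGROUND AND NOTATION

Let $X$ and $Y$ be finite alphabets. We write $\lambda$ for the empty string, $Pr$ for the set of prefixes and $lcp$ for the longest common prefix. Strings are ordered by length, and alphabetically within each length. This is the usual reading of the order on states in [1]. A partial function is identified with its set of input-output pairs. Two functions *clash* if they have different values on some common input.

A *sequential transducer* has finitely many states, an initial state $q_0$, and edges $(r,c,o,q)$ from $r$ to $q$ with input $c\in X$ and output $o\in Y^*$. There is at most one edge for each $r$ and $c$. A *subsequential transducer* also has a partial function $\sigma$ from states to $Y^*$, whose value is appended when the input ends. As in [1], target functions $t$ satisfy $t(\lambda)=\lambda$.

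A transducer is *correct* for $t$ if it outputs $t(x)$ for every $x\in Dom(t)$. A *sample* is a finite set $T\subseteq t$. It is *adequate* if the transducer $OSTIA(T)$ returned by the algorithm of [1, Fig. 5] is correct for $t$. OSTIA *identifies* $t$ if, along every enumeration of the pairs of $t$, its results are eventually a single correct transducer, up to the names of states.

If some input of a function $g$ begins with the letter $c$, we put

$$o(g,c)=lcp\{y : (cx,y)\in g\},\qquad g/c=\{(x,\;o(g,c)^{-1}y) : (cx,y)\in g\},$$

and call $g/c$ a *tail* of $g$.

Three standard facts will be used.

1. Subsequential functions are effectively closed under restriction to regular languages, and their equality is decidable [9]. Hence clashing and correctness are decidable.
2. The canonical onward transducer of a subsequential function $t$ is computable [1], [10]. After reading $u\in Pr(Dom(t))$ it has written $lcp(t(uX^*))$.
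3. The halting problem for two-counter machines started with zero counters is complete for the recursively enumerable sets (*r.e.-complete*) [11].

## III. THE LEARNING ALGORITHM ON INFINITE DATA

We first restate OSTIA so that it can be applied to the whole target. Edges will be inserted one at a time, as is done for automata in [5].

**Definition 1.** A *skeleton* $S$ is a sequential transducer whose states are all reachable. Let $f$ be a partial function. An *$f$-labelling* of $S$ gives each state $r$ a partial function $R_r$, in such a way that $f\subseteq R_{q_0}$ and, for each edge $(r,c,o,q)$,

$$(cx,y)\in R_r \;\Rightarrow\; o\in Pr(y) \text{ and } (x,o^{-1}y)\in R_q .$$

If a labelling exists, $S$ *fits* $f$. There is then a least labelling, whose members are the *residuals*.

Explicitly, the residual of $r$ consists of the pairs $(x,z^{-1}f(ux))$, where $u$ leads from $q_0$ to $r$ with output $z$. The skeleton fails to fit exactly when one of these quotients does not exist, or when two of these pairs at one state give different outputs to the same input. Thus a failure is witnessed by at most two pairs of $f$, and a skeleton that fits $f$ fits every subset of $f$.

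**Definition 2.** Let $S$ fit $f$, with residuals $R_r$. A *slot* is a pair $(r,c)$ of a state and a letter. It is *open* if it has no edge and some input of $R_r$ begins with $c$. Its *tail* is then $R_r/c$, and its *name* is the least $uc\in Pr(Dom(f))$ such that $u$ leads to $r$.

A state $q$ *accepts* the slot if $S$ still fits $f$ after the edge $(r,c,o(R_r,c),q)$ is added. An *$f$-step* at the slot adds this edge, taking for $q$ the oldest accepting state, or a new state if none accepts.

The *run on $f$* starts with one state and no edges, and always takes a step at the open slot with the least name. If no slot is open, it ends and returns the skeleton with $\sigma(r)=R_r(\lambda)$.

**Lemma 1.** Consider an open slot with tail $g$.

(a) If its edge goes to a new state, the skeleton still fits. The new state has residual $g$, and no other residual changes.

(b) If $g$ clashes with $R_q$, then $q$ does not accept.

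(c) If $g\subseteq R_q$, then $q$ accepts, and the edge changes no residual.

(d) Suppose that $g$ does not clash with $R_q$, and that no input of $g$ begins with a letter on which $q$ has an edge in the enlarged skeleton. Then $q$ accepts, and the only change is that $R_q$ becomes $R_q\cup g$.

*Proof.* Any labelling of the enlarged skeleton contains the old residuals, and contains $g$ at the end of the new edge. This gives (b). In the other cases these forced pairs already form a labelling. □

**Lemma 2.** For a finite function $T$, the run on $T$ returns $OSTIA(T)$.

*Proof.* We follow [1, Fig. 5], where $\sigma$ is represented by edges on an end marker #. The following invariant holds whenever the outer loop takes up a state $q$.

- The states smaller than $q$, with the edges on letters of $X$ between them, form the current skeleton of the run.
- Apart from the #-edges of these states, the rest of the transducer consists of one tree for each open slot $(r,c)$. It is the onward tree of $R_r/c$, entered by an edge with output $o(R_r,c)$.
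- Each state bears the least prefix of a training input that reaches it.

This is true of the initial tree. The last clause persists because a merge keeps the smaller name. A state entered by # has no outgoing edges, and is merged with $q_0$ without further effect. Any other $q$ is the root of the tree at the open slot with the least name.

An attempt to merge $q$ with a smaller state redirects the edge of this slot, giving an enlarged skeleton $S'$, and then folds the tree of $q$ into the transducer. The edges of $S'$ enter states smaller than $q$, so the folding never alters their outputs. Every nonempty push-back acts on a state with a single ingoing edge. Hence every training pair keeps a path with the right output, made of edges of $S'$ followed by tree edges. Moreover, after each pass of the innermost loop, the outputs of the complete paths below any tree state have $lcp$ equal to $\lambda$.

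If the folding succeeds, the result is deterministic, contains $S'$ and is consistent with $T$. So $S'$ fits $T$, and the invariant is restored.

The folding is abandoned in two cases. In the first, a state has two #-edges with different outputs. Then two pairs leave $S'$ at the same state with the same remaining input and different remaining outputs. In the second, an edge of $S'$ has an output $v$ that is not a prefix of the output $w$ of a tree edge with the same origin and letter. Since $w$ is the $lcp$ of the remaining outputs of the pairs using that tree edge, one of these outputs does not begin with $v$. In both cases $S'$ does not fit $T$.

Thus a merge succeeds exactly when the smaller state accepts. The smaller states are tried in their order of creation, and $q$ is kept as a new state if all attempts fail. □

**Theorem 1.** Let $t$ be a partial subsequential function.

(a) If the run on $t$ ends, its result is correct for $t$, and OSTIA returns this result on every sample that contains a certain finite set.

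(b) Otherwise, along every enumeration of $t$, the number of states returned by OSTIA tends to infinity.

(c) The run on $t$ can be computed step by step from a transducer for $t$.

In particular, OSTIA identifies $t$ if and only if the run on $t$ ends.

*Proof.* Suppose that the runs on $t$ and on a sample $T$ have reached the same skeleton. The residuals for $T$ are subsets of those for $t$. A slot open for $T$ is therefore open for $t$, and its name for $T$ is no smaller than its name for $t$. The next step on $t$ has finitely many witnesses: one pair for the name of the slot, finitely many for the $lcp$, and at most two for each state that does not accept. If $T$ contains them, the run on $T$ takes the same step.

By induction, any finite part of the run on $t$ is followed on all samples that contain a suitable finite set. Since each step adds an edge, (b) follows. For (a), add one pair for each defined value of $\sigma$. The result is correct because, with no slot open, every input of $t$ can be read to its end.

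For (c) we keep track of delays, as in the determinization of transducers [12]. Let $t_s$ be the function computed from the state $s$ of the canonical transducer. Suppose that $u\in Pr(Dom(t))$ leads to $s$ with output $y$, and leads in a skeleton $S$ to $r$ with output $z$. If $z\notin Pr(y)$, then $S$ does not fit $t$. Otherwise record the triple $(r,s,d)$ with $d=z^{-1}y$. If two triples differ only in $d$, again $S$ does not fit.

A graph search therefore either finds a failure or finds all the triples, which are then finitely many. In the latter case the pairs forced at $r$ are

$$R_r=\bigcup_{(r,s,d)}\{(x,\,d\,t_s(x)) : x\in Dom(t_s)\}. \tag{1}$$

The skeleton fits if and only if no two terms of any such union clash, which is decidable. Open slots and their outputs can be read from (1). The name of a slot is the least string of a computable regular language. □

**Corollary 1.** OSTIA identifies every partial subsequential function that has a one-letter input alphabet or a finite range.

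*Proof.* With one input letter, the skeleton is a path until some state accepts, and after that no slot is open. The residuals on the path are among the finitely many $t_s$, so Lemma 1(c) eventually applies.

With a finite range, the strings $d$ in (1) have bounded length, so only finitely many tails can occur. Residuals only grow, so by Lemma 1(c) each tail creates at most one state. □

*Example 1.* The following is a simple instance of the failure reported in [3]. Let $t(\lambda)=\lambda$, $t(ac^nd)=0^n$ and $t(bc^ne)=1^n$, for five distinct input letters. By Lemma 1(d), the first two steps add loops at $q_0$ on $a$ and $b$. The residual of $q_0$ then contains all pairs $(c^nd,0^n)$ and $(c^ne,1^n)$. No subsequential function contains them all, so the run does not end.

## IV. REGULAR DOMAINS THAT ENCODE PROGRAMS

From now on $X=\{a,b\}$ and $Y$ has one letter. Outputs are written as natural numbers, so that $lcp$ is the minimum and

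$$(g/c)(x)=g(cx)-\min_{x'} g(cx').$$

For a regular language $D$ containing $\lambda$, the target is

$$t_D(x)=|x|\qquad (x\in D).$$

An automaton for $D$ becomes a transducer for $t_D$ when every edge writes 1. A one-state transducer is correct for all these targets.

The idea of the construction is as follows. A residual will have the form $|x|+y_h$, up to a constant, on each of several regular sets indexed by $h$. The numbers $y_h$ serve as registers. Taking the tail on $a$ subtracts one minimum, and taking the tail on $b$ subtracts another. If the two tails have disjoint domains and are merged, some registers have moved relative to the others, by an amount that depends on their contents. This is enough to execute an instruction.

**Definition 3.** A *program* has registers $y_1,\dots,y_n$, initially 0, and two constant registers $y_0=0$ and $y_*=L$, where $L$ is fixed below. It consists of instructions $1,\dots,m$, executed cyclically forever, of the forms

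$$dec(k,i,j):\ \ y_k:=y_i-\min(1,y_i,y_j),\qquad inc(k,i,j):\ \ y_k:=y_i+1-\min(1,y_j),$$

with $1\le k\le n$. The first instruction is $dec(n,*,*)$, and no other instruction mentions $n$ or $*$. A *configuration* $\gamma=(p,y)$ gives the number $p$ of the next instruction and the contents of the registers. We write $\gamma_0,\gamma_1,\dots$ for the successive configurations, and $N\le\infty$ for the number of distinct ones.

The first instruction has no effect on the rest of the computation. It is needed only in Lemma 7.

Branch-free simulation of machines by piecewise linear maps is a familiar idea (see, e.g., [13]). We need the following form of it.

**Lemma 3.** From a two-counter machine $M$ one can compute a program for which $N<\infty$ if and only if $M$ halts from zero counters.

*Proof.* The instruction $dec(k,i,0)$ copies $y_i$. The instruction $inc(k,0,j)$ computes the truth value of $y_j=0$. On Boolean values, $dec(k,i,j)$ computes $y_i\wedge\neg y_j$. So any Boolean combination of zero tests can be computed in Boolean scratch registers. Further, $inc(k,k,j)$ and $dec(k,k,j)$ are a conditional increment and a conditional decrement.

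Store the control state of $M$ in Boolean registers, with the initial state coded by zeros. One pass through the program computes the next control state and the conditions for changing the counters, and applies the changes. Unless $M$ has halted, it also increments a clock register. The halting state leaves the control state and the counters unchanged. If $M$ halts, all registers remain bounded. Otherwise the clock is unbounded. □

*The domain.* Fix a program. Choose $\ell$ with $2^\ell\ge n+m+2$, and put $L=\ell+4$. Choose distinct strings in $X^\ell$: one string $w_h$ for each register $h\in\{*,0,1,\dots,n\}$, and one string $v_p$ for each instruction $p$.

Let instruction $p$ have parameters $k,i,j$. It gives each $z\in X^*$ a letter $side_p(z)$ and a register $src_p(z)$.

The side is $b$ if $|z|=L-1$, or if $|z|=L$ and $z$ ends in $b$, or if the instruction is an $inc$ and $z=b^{L-2}$. Otherwise it is $a$.

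The source is $*$, with the following exceptions.

- For $u\in X^3$ and $c\in X$, the string $uw_hc$ has source $h$, and $uv_pc$ has source 0. These strings have length $L$. They serve to display the configuration.
- For a $dec$, the string $b^{L-1}$ has source $i$, and $b^{L-2}a$ has source $j$.
- For an $inc$, the string $b^{L-1}$ has source 0, and $b^{L-2}$ has source $j$.

With $p+1$ taken cyclically, let the $D_{p,h}$ be the least languages such that

$$a\in D_{p,*},\qquad side_p(z)\,b\,z\in D_{p,\,src_p(z)}\quad(z\in X^*),$$

$$aa\,D_{p+1,h}\subseteq D_{p,h}\quad(h\ne k),\qquad ba\,D_{p+1,k}\subseteq D_{p,i}.$$

This is a right-linear system, so the languages are effectively regular. The first two letters of a string determine which rule can produce it. By induction on length, the languages with a given $p$ are therefore pairwise disjoint. For $h\neq *$, the strings of $D_{p,h}$ have length at least $L$, and those beginning with $a$ have length at least $L+2$.

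An initial part loads the registers. Let $Z=\{\lambda\}\cup aX^*$. For $z\in Z$, let $side_0(z)=b$ if $|z|=L-1$, or if $|z|=L+3$ and $z$ ends in $b$. Otherwise let $side_0(z)=a$. Put

$$C=\{a\}\;\cup\;\{side_0(z)\,b\,z: z\in Z\}\;\cup\; aa\,D_{1,*}\;\cup\;\bigcup_{h\ne *}ba\,D_{1,h},$$

$$D=\{\lambda\}\cup bC,\qquad t=t_D .$$

*The residuals.* For a configuration $\gamma=(p,y)$, define

$$\Phi_\gamma(x)=|x|+y_h-L\quad(x\in D_{p,h}),\qquad F_\gamma=\Phi_\gamma-\min\Phi_\gamma,$$

$$J^a_\gamma=F_\gamma/a,\qquad J^b_\gamma=F_\gamma/b,\qquad J_\gamma=J^a_\gamma\cup J^b_\gamma .$$

**Lemma 4.** The functions $J^a_\gamma$ and $J^b_\gamma$ have disjoint domains, and $J_\gamma/a=F_{\gamma'}$, where $\gamma'$ is the successor of $\gamma$. The only zero of $J^a_\gamma$ is $\lambda$, and the only zero of $F_{\gamma_0}$ is $a$.

*Proof.* The string $\lambda$ belongs to the domain of $J^a_\gamma$ only. A string $bz$ belongs to the domain indicated by its side. A string $ax$ with $x\in D_{p+1,h}$ belongs to that of $J^b_\gamma$ if $h=k$, and to that of $J^a_\gamma$ otherwise. So the domains are disjoint.

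We have $\Phi_\gamma(a)=1$, and $\Phi_\gamma\ge2$ on the other inputs beginning with $a$. Hence $J^a_\gamma(x)=\Phi_\gamma(ax)-1$, which vanishes only at $\lambda$.

Let $\delta$ be the minimum of $\Phi_\gamma$ on inputs beginning with $b$. On $baD_{p+1,k}$ the values are at least 2. On the strings $bbz$ with $|z|=L$ the minimum is 2, attained with source 0. For $|z|=L-1$ and source $h$ the value is $1+y_h$. For an $inc$, the string $z=b^{L-2}$ gives the value $y_j$. Therefore

$$\delta=1+\min(1,y_i,y_j)\ \text{ for a } dec,\qquad \delta=\min(1,y_j)\ \text{ for an } inc.$$

In both cases the new content of register $k$ is $y'_k=y_i+1-\delta$. For $x\in D_{p+1,k}$ we get

$$J_\gamma(ax)=\Phi_\gamma(bax)-\delta=|x|+2+y_i-L-\delta=1+\Phi_{\gamma'}(x).$$

For $x\in D_{p+1,h}$ with $h\ne k$ we get $J_\gamma(ax)=\Phi_\gamma(aax)-1=1+\Phi_{\gamma'}(x)$ as well. Thus $J_\gamma/a=F_{\gamma'}$.

Finally, $\delta=2$ for the first instruction, so $\Phi_{\gamma_0}$ attains its minimum only at $a$. □

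The initial part gives rise to the functions

$$K=t/b,\qquad I^a=K/a,\qquad I^b=K/b,\qquad I=I^a\cup I^b,\qquad G=I/b.$$

The shortest string of $C$ is $a$. Its shortest strings beginning with $b$ are the $bbz$ with $z\in Z$ and $|z|=L-1$. Hence, on the respective domains,

$$K(x)=|x|-1,\qquad I^a(x)=|x|,\qquad I^b(x)=|x|-L,$$

$$o(t,b)=2,\qquad o(K,a)=0,\qquad o(K,b)=L. \tag{2}$$

The only zero of $K$ is $a$, and all zeros of $I^b$ begin with $b$. The domains of $I^a$ and $I^b$ are disjoint. We have $I(ax)=1+\Phi_{\gamma_0}(x)$, so $I/a=F_{\gamma_0}$. The function $G$ has domain $Z$, and $G(z)=I(bz)$ equals $|z|+1$ or $|z|+1-L$ according as $side_0(z)$ is $a$ or $b$.

**Definition 4.** A *sink* is a total function $g$ with two properties:

- $g(x)=g(x')$ whenever $x$ and $x'$ have the same length, greater than $L$, and the same last letter;
- $g(x)-|x|$ is constant for $|x|>L+2$.

The functions $G/a$ and $J_\gamma/b$ are sinks. The tails of a sink are sinks. A sink has only finitely many iterated tails, since after $L+3$ letters the tail is the total length function.

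The intended skeleton is shown in Fig. 1.

```
t --b--> K ==a,b==> I --a--> F(γ0) ==a,b==> J(γ0) --a--> F(γ1) ==a,b==> J(γ1) --a--> ...
                    |                         |                           |
                    b                         b                           b
                    v                         v                           v
                    G --a--> sinks          sinks                       sinks
```

Fig. 1. The skeleton, with each state labelled by its residual. A double arrow stands for two edges.

*Example 2.* The program $dec(2,*,*)$, $inc(1,1,0)$ adds one to $y_1$ on every pass, so $N=\infty$. One can take $L=7$. By Theorem 2 below, the resulting $D$ is a regular language on which no training set makes OSTIA count correctly.

## V. UNDECIDABILITY OF IDENTIFICATION IN THE LIMIT

We first show that no merges are possible other than those of Fig. 1. We then show that a sample which leads OSTIA away from Fig. 1 leads it to a wrong transducer.

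**Lemma 5.** Let $\beta$ and $\gamma$ be configurations, and let $c\in X$.

(a) $F_\gamma$ clashes with $t$, $K$, $I$, $G$, $J_\beta$ and every sink. It clashes with $F_\beta$ if $\beta\ne\gamma$.

(b) $J^c_\gamma$ clashes with $t$, $K$, $I$, $G$, $F_\beta$ and every sink. It clashes with $J_\beta$ if $\beta\neq\gamma$.

(c) $G$ clashes with $t$, $K$ and $I$. Every sink clashes with $G$, with $I$ and with every other sink.

(d) $K$ clashes with $t$, $I^a$ and $I^b$, and $I^b$ clashes with $t$.

*Proof.* We use two kinds of pairs of strings of equal length:

$$\langle u,c\rangle=(u\,w_*\,c,\;\;u\,w_0\,c),\qquad [u,h]=(u\,ab\,aaa\,w_h\,a,\;\;u\,bb\,aaa\,w_h\,b).$$

A function defined on both strings of a pair is *flat* on it if the two values are equal, and *splits* it otherwise. A function that splits a pair clashes with any function that is flat on it. In the following table, $k$ is the register written by the instruction of $\gamma$.

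| Row | Pair | Length | Split by | Flat functions |
|---|---|---|---|---|
| 1 | $\langle baba,c\rangle$ | $L+1$ | $J^c_\gamma$ | $t$, $I$, sinks |
| 2 | $\langle bbaa,c\rangle$ | $L+1$ | $J^c_\gamma$ | $K$, $F_\beta$ |
| 3 | $\langle bbbaa,b\rangle$ | $L+2$ | $F_\gamma$ | $t$, $J_\beta$, sinks |
| 4 | $\langle abaaa,a\rangle$ | $L+2$ | $F_\gamma$ | $K$, $G$ |
| 5 | $[a,h]$ | $L+3$ | $G$ | $J^a_\gamma$ for $h=0$; $J^b_\gamma$ for $h=k$; sinks |
| 6 | $[ba,h]$ | $L+4$ | $I$ | $F_\gamma$ for $h=k$; sinks |

For every $p$ and every $u\in X^3$, the string $cb\,uw_hc$ lies in $D_{p,h}$. Since $y_*\neq y_0$, this gives the splitting in rows 1–4. In rows 5 and 6 the splitting comes from the definition of $side_0$ at length $L+3$. The entries for sinks follow from Definition 4. The other entries are checked as follows, with $w$ standing for $w_*$ or $w_0$.

1. The strings are $b\cdot ab\cdot awc$, where $awc\in Z$ has length $L-2$ and side $a$. So they lie in $D$. They are also $b\cdot abawc$, where $abawc\in Z$ has side $a$. So they lie in $Dom(I^a)$.
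2. The strings are $bb\cdot aawc$, where $aawc\in Z$ has length $L-1$. Its side is always $b$, and its source is always $*$.
3. The strings are $b\cdot bb\cdot aawb$, and lie in $D$ by row 2. They are also $b\cdot bbaawb$, where $bbaawb$ has length $L+1$, and hence side $a$ and source $*$.
4. The strings are $ab\cdot aaawa$, where $aaawa\in Z$ has side $a$. So they lie in $C$. They also lie in $Z$, with side $a$.

For rows 5 and 6, both strings of $[u,h]$ lie in $uD_{p+1,h}$, whatever $p$ is. Flatness then follows from the two inclusions in the definition of the $D_{p,h}$.

Next let $\gamma=(p,y)$. For $w\in X^\ell$, both differences

$$F_\gamma(cb\,aaawc)-F_\gamma(cb\,aaaw_0c),\qquad J^c_\gamma(b\,aaawc)-J^c_\gamma(b\,aaaw_0c)$$

equal the content of the register $src_p(aaawc)$. The choices $w=w_h$ recover $y$. Among the strings $v_1,\dots,v_m$, only $v_p$ gives 0. So either family of differences determines $\gamma$, which completes (a) and (b).

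For (c), we have $G(\lambda)=1$ and $t(\lambda)=I(\lambda)=0$, while $G(a)=2$ and $K(a)=0$. Distinct sinks clash because they are total.

For (d), both strings of $[ba,0]$ lie in $baD_{1,0}\subseteq C$. The first is an input of $I^a$, and the second, call it $x$, is an input of $I^b$. So $K$ clashes with both functions. Since $x\in C$ and $bx\in C$, the string $bx$ is an input of both $t$ and $K$, which therefore clash. Finally, $b\,ab\,a^{L-3}$ is an input of $t$ with value $L$, and of $I^b$ with value 0. □

**Definition 5.** Consider a sequence of $t$-steps from the one-state skeleton, taken at open slots in any order. A *fork* is a state created with residual $K$ or some $F_\gamma$. Its *join* is the state entered by the first edge that leaves it. The sequence is *orderly* if no step is taken at a slot of a join while its fork has only one outgoing edge.

**Lemma 6.** Every step of an orderly sequence is of one of the following kinds, and changes no residual except as stated.

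1. The step at $(q_0,b)$ creates the fork with residual $K$.
2. The first step at a fork creates its join. The second step at that fork enters the same join, whose residual becomes $I$ for the fork $K$, and $J_\gamma$ for the fork $F_\gamma$.
3. The steps at the $a$-slots of the successive joins have tails $F_{\gamma_0},F_{\gamma_1},\dots$. Each creates a fork if its configuration is new. Otherwise it enters the earlier fork with the same residual, and is called the *closing step*.
4. The step at the $b$-slot of the join $I$ creates a state with residual $G$.
5. Any other step has a sink as its tail. It enters the state with this residual, creating it if there is none.

*Proof.* We use induction on the sequence. The tails of the open slots are those computed in Section IV. In particular, $q_0$ has no open $a$-slot and the state $G$ has no open $b$-slot. Where the list names an existing state, that state accepts. In kind 2 this follows from Lemma 1(d), since the join has no edges yet and the two domains are disjoint. In kinds 3 and 5 it follows from Lemma 1(c).

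It remains to see that no other state accepts. By orderliness, only the newest join can lack one of its halves, and it lacks neither when a step is taken at one of its own slots. Lemma 5 and Lemma 1(b) therefore exclude all other states, except in two cases.

First, $q_0$ must not accept the tail $I^a$. It does not, because $I^a(b)=1$ while the $b$-edge of $q_0$ has output 2.

Second, neither $K$ nor $q_0$ may accept a sink $g$. By the time a sink occurs, both edges of $K$ enter the join $I$, with the outputs given in (2). If $K$ accepted, the label of that join would contain both $x\mapsto g(ax)$ and $x\mapsto g(bx)-L$. If $q_0$ accepted, it would contain both $x\mapsto g(bax)-2$ and $x\mapsto g(bbx)-2-L$. In either case the two functions differ on long strings, by Definition 4. □

Before the closing step, the lengths of the strings that lead to the forks and joins are fixed:

$$K:\ 1,\qquad I:\ 2,\qquad F_{\gamma_\nu}:\ 2\nu+3,\qquad J_{\gamma_\nu}:\ 2\nu+4. \tag{3}$$

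So the slots of a fork have shorter names than those of its join. After the closing step, every fork has both of its edges. It follows that a run made of $t$-steps is orderly provided that *both slots of each fork are open, for the data being used, when that fork is created*. This holds for the run on $t$.

A sample might try to escape the computation by omitting one half of a fork. The states $q_0$ and $G$, each of which uses only one letter, are there to prevent this.

**Lemma 7.** If $T$ is adequate, the run on $T$ is an orderly sequence of $t$-steps, and it leaves no slot open for $t$. At each step, the tail for $T$ is a subset of the tail for $t$ and contains one of its zeros.

*Proof.* The functions computed from the states of the correct transducer $OSTIA(T)$ form a $t$-labelling of every skeleton in the run. So all these skeletons fit $t$. The last one has no slot open for $t$, since it reads every input of $t$.

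Consider a step that adds the edge $(r,c,o,q)$. The slot is open for $T$, and hence for $t$. Let $o'$ be the output that a $t$-step would give it. We have $o'\le o$ because $T\subseteq t$, and $o\le o'$ because the new skeleton fits $t$. Thus $o=o'$, which proves the statement about tails. A state that does not accept for $T$ does not accept for $t$. If $q$ is an old state, it accepts for $t$. So the step is a $t$-step.

Suppose now that the run is orderly up to the creation of a fork, and let $g$ be the tail for $T$ at that step. Note that $\lambda\notin Dom(g)$. It suffices to show that $g$ has inputs beginning with each letter.

Assume that no input of $g$ begins with $b$. The state $q_0$ has no $a$-edge, and no input of its residual begins with $a$. By Lemma 1(d), $q_0$ accepts for $T$. Then no state would have been created, a contradiction.

Assume that no input of $g$ begins with $a$. The fork is neither $K$ nor $F_{\gamma_0}$, because the only zero of each is $a$. So it is $F_{\gamma_\nu}$ with $\nu\ge1$, and by (3) the slot that creates it has a name of length at least 5. The tail for $T$ at the $b$-slot of $K$ contained a zero of $I^b$, and all such zeros begin with $b$. Hence the $b$-slot of the join $I$ was open for $T$. Its name has length 3, so it has already been treated and the state $G$ exists. This state has no $b$-edge, and no input of its residual begins with $b$. By Lemma 1(d) it accepts for $T$, again a contradiction. □

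**Theorem 2.** From a program with $N$ distinct configurations one can compute a regular language $D\subseteq\{a,b\}^*$ with the following properties.

(a) If $N=\infty$, no sample of $t_D$ is adequate. Along every enumeration of $t_D$, the size of the transducer returned by OSTIA tends to infinity.

(b) If $N<\infty$, OSTIA identifies $t_D$. Every adequate sample has at least $N$ pairs and yields a transducer with more than $2N$ states.

*Proof.* Take the language $D$ of Section IV. By Lemma 6, an orderly sequence always has an open slot until its closing step has been taken. A closing step requires a repeated configuration, and comes after exactly $N$ forks $F_\gamma$ and their $N$ joins have been created.

If $N=\infty$, there is no closing step. Lemma 7 then shows that no sample is adequate. The run on $t$ is orderly and so does not end, and Theorem 1(b) applies.

If $N<\infty$, the run on $t$ creates finitely many forks and joins. Its sinks are $G/a$, the $N$ functions $J_{\gamma_\nu}/b$, and their iterated tails. These are finitely many, and each creates at most one state. So the run ends, and Theorem 1(a) applies.

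Now let $T$ be adequate. By Lemma 7 its run includes the closing step, and hence creates more than $2N$ states. For each $\nu<N$, the step at the $a$-slot of $F_{\gamma_\nu}$ precedes the closing step. Its tail for $T$ contains a zero of $J^a_{\gamma_\nu}$, which by Lemma 4 is $\lambda$. By (3), $T$ has an input of length $2\nu+4$. These $N$ inputs are distinct. □

**Theorem 3.** The following problems about a partial subsequential function $t$, given by a transducer, are r.e.-complete and hence undecidable.

1. Does OSTIA identify $t$?
2. Does $t$ have an adequate sample?

Both remain r.e.-complete when $t$ is the length function on a given regular subset of $\{a,b\}^*$.

*Proof.* The first problem is recursively enumerable by Theorem 1. For the second, enumerate the samples and test each result of OSTIA for correctness. Lemma 3 and Theorem 2 reduce the halting problem for two-counter machines to both problems. □

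**Corollary 2.** Let $B$ be any total computable function. There is a regular $D\subseteq\{a,b\}^*$, with a minimal automaton of some size $e$, such that OSTIA identifies $t_D$, but every adequate sample has more than $B(e)$ pairs and yields more than $B(e)$ states.

*Proof.* Otherwise Theorem 2(b) would give $N\le B(e)$ for every program with finite $N$. The number $e$ is computable from the program. Running the program for $B(e)$ steps and looking for a repeated configuration would then decide whether $N$ is finite, contrary to Lemma 3. □

## VI. DISCUSSION AND CONCLUSION

For total targets, OSTIA needs polynomially many well-chosen examples and returns the canonical transducer. Restricting a one-state target to a regular domain removes every computable bound on both the data and the result, and makes success itself undecidable. By Corollary 1, the two input letters and the infinite range are both necessary. In the terms of [1], the phenomenon cannot occur in classification, and it already occurs in the most elementary task of interpretation.

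The divergence in Theorem 2 differs from that of Example 1. There, an early merge leaves a skeleton with no correct finite completion. This never happens for a target $t_D$. By (1), each residual is a finite union of functions $|x|+\text{constant}$ on regular sets, and so is each tail. A function of this form is subsequential: run the automata for these sets in parallel, withhold a bounded number of output symbols, and settle the balance through $\sigma$. Attaching such transducers to the open slots completes the skeleton correctly. In the runs on $t_D$ that never end, a correct finite completion is thus available after every step.

These results concern one algorithm. The class of targets is identifiable by enumeration [2], and the variant of [3] succeeds when it is given the domain. Lemmas 6 and 7 make no use of the order in which candidate states are tried, or of the order among names of equal length. They do use the priority given to shorter names, so we make no claim about data-driven orders such as that of [14]. We also leave open whether undecidability holds when the length function is replaced by the identity, and, more generally, for which total subsequential functions the regular domains on which OSTIA succeeds form a decidable family.
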